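\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A square-root threshold for error bounds for linear complementarity
problems of $B$-Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\kappa$ be the Chen--Xiang error constant, in the infinity norm, of a
$B$-Nekrasov matrix of order $n$, and let $U$ be its upper bound due to Li, Dai
and Li. The ratio $U/\kappa$ can be as large as $U/(n-1)$. For rational
matrices and each fixed positive integer $p$, we give an upper bound,
computable in polynomial time, which exceeds $\kappa$ by a factor of at most
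$12n^5\,2^{n/(4p)}\,U^{1/2}$. The exponent $1/2$ is optimal: unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time upper bound is always at most
$2^{n^c}U^{1/2-\eps}\kappa^c$, for any fixed $c$ and $\eps>0$. For
$0<\eps<1/4$ it is also NP-hard to distinguish the matrices with
$\kappa\ge U^{1-\eps}$ from those with $\kappa\le U^{1/2+\eps}$.
\end{abstract}

\section{Introduction}

Given $M=[m_{ij}]\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity
problem LCP$(M,q)$ asks for $x\in\R^n$ with
\[
x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.
\]
If $M$ is a $P$-matrix, that is, if its principal minors are positive, there is
exactly one solution $x^*$ for each $q$ \cite{CPS}. For such matrices Chen and
Xiang \cite{CX} proved that
\begin{equation}\label{eq:CX}
\|x-x^*\|\le\kappa(M)\,\|\min\{x,Mx+q\}\|,\qquad
\kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|,
\end{equation}
where $D=\diag(d)$. All norms in this paper are infinity norms.

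Explicit upper bounds for $\kappa(M)$ are known for many classes, among them
$H$-matrices and Nekrasov matrices with positive diagonals \cite{CX,GP14,LDL},
$B$-matrices \cite{GP09} and $B$-Nekrasov matrices \cite{GP16}. For the last
class, Li, Dai and Li \cite{LDL} found a bound $U(M)$ which has no free
parameter. Dai, Li, Bai and Dong \cite{DLBD} later gave bounds which are
smaller in some cases. Such comparisons between bounds do not tell how close to
$\kappa(M)$ a computable bound can come. Complexity results of that kind are
known for other problems: for the norm of a matrix inverse \cite{DDM}, for the
Vavasis--Ye condition measure \cite{Tun}, and, closest to our subject, for the
condition number of general absolute value equations \cite{ZH}. We know of none
in the literature for the error constant of $B$-Nekrasov matrices.

In this paper we determine how far the bound $U=U(M)$ can be improved in
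polynomial time, when the loss is measured as a power of $U$. The loss
$U/\kappa$ of that bound is at most $U$, and can be at least $U/(n-1)$. In
Section~\ref{sec:upper} we construct, for rational $B$-Nekrasov matrices and
each fixed positive integer $p$, a polynomial-time bound $F_p\le U$ with
\[
\kappa\le F_p\le 12n^5\,2^{n/(4p)}\,U^{1/2}\,\kappa .
\]
In Section~\ref{sec:lower} we prove that, for $0\le\theta\le1/2$ and
$0<\eps<1/4$, it is NP-hard to distinguish
\[
\kappa\le U^{\theta+\eps}\qquad\text{from}\qquad\kappa\ge U^{\theta+1/2-\eps},
\]
even for matrices with bounded integer entries and $U\ge2^n$. Hence, on the
$B$-Nekrasov matrices with $U\ge2^n$, the loss $U^{1/2+\eps}$ can be guaranteed
in polynomial time, and the loss $U^{1/2-\eps}$ cannot unless
$\mathrm{P}=\mathrm{NP}$. The guarantee for $F_p$ is informative only when $U$
is exponentially large in $n$. Its purpose is to locate the threshold, and we
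do not propose $F_p$ for practical computation.

\section{Improved error bounds for linear complementarity problems of
$B$-Nekrasov matrices}\label{sec:upper}

Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $e$ for the vector of ones and
$e_j$ for the $j$th unit vector. A matrix $B=[b_{ij}]$ is a Nekrasov matrix if
$|b_{ii}|>h_i$ for all $i\in N$, where
\[
h_i=\sum_{j<i}\frac{|b_{ij}|}{|b_{jj}|}h_j+\sum_{j>i}|b_{ij}| .
\]
Every real matrix $M$ has the decomposition
\begin{equation}\label{eq:dec}
M=B+re^T,\qquad r_i=\max\{0,\,m_{ij}: j\ne i\},
\end{equation}
in which the off-diagonal entries of $B$ are nonpositive. If $B$ is a Nekrasov
matrix with positive diagonal, then $M$ is called a $B$-Nekrasov matrix, and it
is a $P$-matrix \cite{GP16}. Li, Dai and Li proved the following.

\begin{theorem}[{\cite[Theorems 2 and 4]{LDL}}]\label{thm:LDL}
Let $M$ be a $B$-Nekrasov matrix, written as in \eqref{eq:dec}, and put
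\[
\eta_i=1+\sum_{j<i}\frac{|b_{ij}|}{\min\{b_{jj},1\}}\eta_j,\qquad
\beta=\max_{i\in N}\frac{\eta_i}{\min\{b_{ii}-h_i,1\}},\qquad
U(M)=(n-1)\beta .
\]
Then $\kappa(B)\le\beta$ and $\kappa(M)\le U(M)$.
\end{theorem}

This bound does not depend on $r$. However, the term $re^T$ can cancel all of
the exponential growth in $B^{-1}$; see Example~\ref{ex:1}. We shall detect
such cancellation with two quantities, the value of a linear program and a
power sum of $2\times2$ determinants. Some notation and lemmas are needed
first.

In this section $M=B+re^T$ is a $B$-Nekrasov matrix and $\kappa=\kappa(M)$.
Note that $\kappa\ge1$ and $\beta\ge1$. Write
\[
B=\Lambda-L-V,\qquad E=\Lambda-L,\qquad G=B^{-1},
\]
where $\Lambda$ is diagonal and $L,V\ge0$ are strictly lower and strictly upper
triangular. For a matrix $Y$ put $Y_d=I-D+DY$. If $d$ is the indicator vector
of $S\subseteq N$, we write $Y_S$ for $Y_d$, and $D_S$ denotes $\diag(d)$.

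\begin{lemma}\label{lem:B}
The vector $w=E^{-1}(Ve+e/\beta)$ satisfies $0<w\le e$ and $Bw>0$. Every $B_d$
with $d\in[0,1]^n$ is a nonsingular $M$-matrix, so $B_d^{-1}\ge0$. Moreover,
\begin{equation}\label{eq:G}
\max\{b_{kk},1\}\,\|Ge_k\|\le2\beta\qquad(k\in N).
\end{equation}
\end{lemma}

\begin{proof}
We have $E^{-1}\ge0$. Put $\zeta=E^{-1}Le$. Forward substitution and induction
on $i$ give
\[
b_{ii}(E^{-1}Ve)_i=h_i,\qquad b_{ii}(E^{-1}e)_i\le\eta_i,\qquad
b_{ii}\zeta_i=\sum_{j<i}|b_{ij}|(1+\zeta_j)\le\eta_i-1 .
\]
The last induction uses $1+(\eta_j-1)/b_{jj}\le\eta_j/\min\{b_{jj},1\}$. Hence
$0<w_i\le(h_i+\eta_i/\beta)/b_{ii}\le1$ and $Bw=V(e-w)+e/\beta>0$. Thus $B_d$
has nonpositive off-diagonal entries and $B_dw>0$, so it is a nonsingular
$M$-matrix \cite{BP}.

The vector $z=GLe\ge0$ satisfies $z=\zeta+E^{-1}Vz$. At an index with
$z_i=\|z\|$ this gives $(b_{ii}-h_i)\|z\|\le\eta_i-1$, so $\|z\|\le\beta$. The
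matrix $Y=(I-\Lambda^{-1}V)^{-1}$ is unit upper triangular. Its entries lie in
$[0,1]$ by back substitution, because $\Lambda^{-1}Ve\le e$. Since
$G\Lambda=(I+GL)Y$, the entries of $G\Lambda$ are at most $1+\beta\le2\beta$.
Finally, $\|G\|\le\beta$ by Theorem~\ref{thm:LDL}.
\end{proof}

For $A\subseteq N$ let $G^A$ be the inverse of the principal submatrix $B[A]$,
extended by zeros to order $n$. Give a step from $u$ to $v\ne u$ the weight
$|b_{uv}|/b_{uu}$, and give a walk the product of the weights of its steps. By
the Neumann series, $b_{vv}G^A_{uv}$ is the total weight of the walks from $u$
to $v$ inside $A$. Therefore
\[
0\le G^A\le G^{A'}\quad(A\subseteq A'),\qquad
G^A_{uu}\ge1/b_{uu}\quad(u\in A).
\]
Also, $B_S^{-1}D_S=G^S$.

The next lemma contains two standard facts. The first is a form of the
Sherman--Morrison formula, and the second has a counterpart for absolute value
equations in \cite{ZH}.

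\begin{lemma}\label{lem:rank}
{\rm(i)} Let $d\in[0,1]^n$, $f\in\R^n$, $x=M_d^{-1}f$, $\sigma=e^Tx$ and
$a=B_d^{-1}Dr\ge0$. If $B_dy=f-tDr$ with $t\in\R$, then
\[
x=y+(t-\sigma)a,\qquad(\sigma-t)(1+e^Ta)=e^Ty-t,\qquad
\|x\|\le(n+1)\|y\|+|t| .
\]
{\rm(ii)} $\kappa=\max_{S\subseteq N}\|M_S^{-1}\|$.
\end{lemma}

\begin{proof}
The first identity follows from $B_dx=f-\sigma Dr$, and summing its entries
gives the second. Together they give $\|x-y\|\le|e^Ty-t|$, which proves (i).
Both the adjugate of $M_d$ and the number $\det M_d=(1+e^Ta)\det B_d>0$ are
affine in each $d_i$. So $M_d^{-1}$ is a convex combination of its values at
$d_i=0$ and $d_i=1$, which proves (ii).
\end{proof}

We measure the influence of $r_k$ by
\[
\nu_k=r_k\|Ge_k\|\qquad(k\in N).
\]

\begin{lemma}\label{lem:neg}
Let $k\in S$ with $r_k>0$. Let $T>0$, let $f\ge0$ with $e^Tf\le T$, and let
$t\ge4\beta T/\nu_k$. Then $z=B_S^{-1}(f-tD_Sr)$ satisfies $z_k\le-T$.
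\end{lemma}

\begin{proof}
Put $g=B_S^{-1}f$, $\alpha=g_k/G^S_{kk}\ge0$ and $g'=g-\alpha G^Se_k$. Then
\[
g'_k=0,\qquad g'_v=f_v\quad(v\notin S),\qquad
(Bg')_v=(f-\alpha e_k)_v\quad(v\in S).
\]
Thus $B_{S\setminus\{k\}}g'\ge0$, and so $g'\ge0$. It follows that
$(Bg')_v\le b_{vv}f_v$ for $v\notin S$. Hence
$Bg'\le\max\{\Lambda,I\}f-\alpha e_k$. Multiplying by $G$ and using $g'\ge0$
and \eqref{eq:G}, we get $\alpha\|Ge_k\|\le2\beta T$. On the other hand,
$tr_k\|Ge_k\|\ge4\beta T$. Since $z=g-tG^Sr$, a second use of \eqref{eq:G}
gives
\[
z_k\le G^S_{kk}(\alpha-tr_k)\le-\frac{2\beta T}{b_{kk}\|Ge_k\|}\le-T .
\qedhere
\]
\end{proof}

Our first quantity is modelled on the least-element theory of complementarity
problems with $Z$-matrices \cite{CPS}. Let $K=\{0\}\cup\{k\in N:r_k>0\}$. For a
real number $T$ put $t_0=T$, and $t_k=4\beta T/\nu_k$ for
$k\in K\setminus\{0\}$. For each $k\in K$ consider the following system in
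$y\in\R^n$:
\begin{equation}\label{eq:LP}
1\le y_v\le T,\quad (By)_v+t_kr_v\ge1\quad(v\in N\setminus\{k\}),
\qquad y_k=-T\ \text{ if }k\ne0 .
\end{equation}
Let $\tau$ be the least $T$ for which each of these systems has a solution.
They are linear in $(y,T)$, so $\tau$ is the value of one linear program with
at most $n(n+1)+1$ variables.

\begin{lemma}\label{lem:tau}
The number $\tau$ exists, and $1\le\tau\le n\kappa$.
\end{lemma}

\begin{proof}
Solvability forces $T\ge1$. It therefore suffices to solve \eqref{eq:LP} for
$T>n\kappa$ and $k\in K$. Since $B[N\setminus\{k\}]$ is a $P$-matrix, there is
a vector $y$, with $y_k=-T$ if $k\ne0$, such that
\[
\min\{y_v,\ (By)_v+t_kr_v\}=1\qquad(v\in N\setminus\{k\}).
\]
We must show that $y\le Te$. For $v\ne k$ put $d_v=1$ if $(By)_v+t_kr_v=1$, and
$d_v=0$ otherwise.

If $k\ne0$, we choose $d_k$ as follows. Let $S=\{k\}\cup\{v\ne k:d_v=1\}$ and
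$z=B_S^{-1}(e-t_kD_Sr)$. As $T>n$, Lemma~\ref{lem:neg} gives $z_k\le y_k$. Also
$B_S(y-z)=\mu e_k$, where $\mu=(By)_k+t_kr_k-1$. Thus
$\mu G^S_{kk}=y_k-z_k\ge0$, and so $(By)_k+t_kr_k\ge1>y_k$. Take
$d_k\in[0,1]$ with $(1-d_k)y_k+d_k\bigl((By)_k+t_kr_k\bigr)=1$.

For every $k\in K$ we now have $B_dy=e-t_kDr$. By Lemma~\ref{lem:rank}, the
vector $x=M_d^{-1}e$ equals $y+(t_k-\sigma)a$, where $a\ge0$ and
$\sigma=e^Tx$. Moreover, $\|x\|\le\kappa$. If $k=0$, then
$t_k>n\kappa\ge\sigma$. If $k\ne0$, then $x_k>-T=y_k$, and again $t_k>\sigma$.
In both cases $y\le x\le Te$.
\end{proof}

For the second quantity we need to replace $B$ by its triangular part $E$. We
do this with a family $\Phi$ of $n^2+n$ linear forms on $\R^n$, each of which
carries a set $A_\phi\subseteq N$. The family contains the coordinate forms
$\phi(z)=z_u$, with $A_\phi=\emptyset$. For each pair $u,l\in N$ it also
contains
\begin{equation}\label{eq:phi}
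\phi(z)=\frac{(G^{A(u,l)}Vz)_u}{w_u},\qquad A_\phi=A(u,l),
\end{equation}
where $A(u,u)=N$ and
\[
A(u,l)=\{u\}\cup\bigl\{k\ne u:\
G^{N\setminus\{k\}}_{uu}<G^{N\setminus\{l\}}_{uu}\bigr\}\qquad(l\ne u).
\]
The proof of the next lemma borrows the idea of the walk on spheres
\cite{Mul}, with the sets $A(u,l)$ in place of the balls centred at $u$.

\begin{lemma}\label{lem:test}
Let $S\subseteq N$, $x\in\R^n$ and $\hat x=E_S^{-1}B_Sx$. Then
\[
n^{-2}\|x\|\le\max\{|\phi(\hat x)|:\ \phi\in\Phi,\ A_\phi\subseteq S\}
\le2\|x\| .
\]
\end{lemma}

\begin{proof}
Put $y=x-\hat x$. From $B_S=E_S-D_SV$ we get
\[
E_Sy=D_SVx,\qquad B_Sy=D_SV\hat x .
\]
So $y$ vanishes outside $S$, and $y=G^SV\hat x$. Forward substitution in the
first equation gives $|y|\le\|x\|E^{-1}Ve\le\|x\|w$. In particular
$\|\hat x\|\le2\|x\|$.

Let $u\in A\subseteq S$. Row $u$ of $G^AB$ agrees with $e_u^T$ on $A$ and is
nonpositive outside $A$. Since $Bw>0$, we can write
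\begin{equation}\label{eq:harm}
e_u^TG^AB=e_u^T-c^T,\qquad c\ge0,\qquad c^Tw<w_u .
\end{equation}
The vectors $By$ and $V\hat x$ agree on $A$. Hence
$|(G^AV\hat x)_u|=|y_u-c^Ty|\le2w_u\|x\|$, and the upper estimate is proved.

For the lower estimate, we first find for each $u\in S$ a set $A_u$ of the form
$A(u,l)$ with
\begin{equation}\label{eq:ball}
A_u\subseteq S,\qquad G^S_{uu}\le(n-1)G^{A_u}_{uu}.
\end{equation}
If $S=N$, take $A_u=N$. Suppose that $S\ne N$. For $A\ni u$ let $\omega(A)$ be
the total weight of the nontrivial walks in $A$ which begin and end at $u$ and
avoid $u$ in between. Then $\omega(A)<1$ and
$1/G^A_{uu}=b_{uu}(1-\omega(A))$. A walk which leaves $A$ visits some
$k\notin A$, so
\[
\omega(N)-\omega(A)\le
\sum_{k\notin A}\bigl(\omega(N)-\omega(N\setminus\{k\})\bigr).
\]
As $1-\omega(N)>0$, this yields
$1/G^A_{uu}\le\sum_{k\notin A}1/G^{N\setminus\{k\}}_{uu}$ for $A\ne N$. Choose
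$l\notin S$ minimizing $G^{N\setminus\{l\}}_{uu}$, and put $A_u=A(u,l)$. Then
$A_u\subseteq S$ and
\[
\frac1{G^{A_u}_{uu}}\le\frac{n-1}{G^{N\setminus\{l\}}_{uu}}
\le\frac{n-1}{G^S_{uu}},
\]
which is \eqref{eq:ball}.

Let $\Gamma=[G^{A_u}_{uv}]_{u,v\in S}$. By \eqref{eq:harm},
$\Gamma B[S]=I-H$, where $H\ge0$ has spectral radius less than one. Hence
$B[S]^{-1}=C\Gamma$ with $C=(I-H)^{-1}\ge0$. For $u\in S$ and $z=G^Se_u$, an
index $v$ maximizing $z_v/w_v$ lies in $S$ and satisfies
$(Bz)_v\ge(z_v/w_v)(Bw)_v>0$, so it equals $u$. Therefore
\[
C_{vu}\Gamma_{uu}\le G^S_{vu}\le\frac{w_v}{w_u}G^S_{uu}\qquad(u,v\in S),
\]
and \eqref{eq:ball} gives $C_{vu}w_u\le n-1$. Let $\phi_u$ be the form
\eqref{eq:phi} which belongs to $u$ and $A_u$. Then, for $v\in S$,
\[
|y_v|=\Bigl|\sum_{u\in S}C_{vu}w_u\phi_u(\hat x)\Bigr|
\le n(n-1)\max_{u\in S}|\phi_u(\hat x)| .
\]
Since $x=\hat x+y$ and $1+n(n-1)\le n^2$, the lower estimate follows.
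\end{proof}

For $S\subseteq N$, $j\in N$ and $\phi,\psi\in\Phi$ put
\[
\hat g=E_S^{-1}e_j,\qquad\hat a=E_S^{-1}D_Sr,\qquad
\Omega_S(j,\phi,\psi)=\phi(\hat g)\psi(\hat a)-\psi(\hat g)\phi(\hat a).
\]
Let $N_k=\{v\in N:\nu_v\le\nu_k\}$. For a positive integer $p$, our second
quantity is
\begin{equation}\label{eq:Delta}
\Delta_p=\max_{\substack{j\in N,\ k\in K\setminus\{0\}\\ \phi,\psi\in\Phi}}\
\frac1{\nu_k}\Biggl(\ \sum_{A_\phi\cup A_\psi\subseteq S\subseteq N_k}
\Omega_S(j,\phi,\psi)^{2p}\Biggr)^{1/(2p)},
\end{equation}
where empty sums and maxima are zero. Estimating a maximum by an even moment,
computed through Kronecker powers, is a device used by Barvinok \cite{Bar} and,
for products of matrices, by Blondel and Nesterov \cite{BN}.

\begin{lemma}\label{lem:Delta}
We have $\Delta_p\le8n\,2^{n/(2p)}\kappa$. For fixed $p$ and rational $M$, the
number $\Delta_p^{2p}$ can be computed exactly in polynomial time.
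\end{lemma}

\begin{proof}
Consider one term of \eqref{eq:Delta}. Let $x=M_S^{-1}e_j$, $\sigma=e^Tx$,
$g=B_S^{-1}e_j$ and $a=G^Sr$, so that $x=g-\sigma a$. The matrix $E_S^{-1}B_S$
maps $g,a,x$ to $\hat g,\hat a,\hat x$. Hence
\begin{equation}\label{eq:Omega}
\Omega_S(j,\phi,\psi)=\phi(\hat x)\psi(\hat a)-\psi(\hat x)\phi(\hat a).
\end{equation}
By Lemma~\ref{lem:test}, its modulus is at most $8\|x\|\|a\|$. Here
$\|x\|\le\kappa$ and $\|a\|\le\sum_{v\in S}\nu_v\le n\nu_k$. There are at most
$2^n$ terms, which proves the estimate.

Now fix $j,k,\phi,\psi$; there are polynomially many choices, and the forms
and their sets are obtained by polynomially many matrix inversions. Let $d$ be
the indicator vector of $S$. Step $i$ of the forward substitution expresses
$\hat g_i$ and $\hat a_i$ as affine functions of the earlier entries, and it
depends on $S$ only through $d_i$. Thus
$\xi=(1,\hat g,\hat a)\in\R^{2n+1}$ has the form
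$W_n(d_n)\cdots W_1(d_1)e_1$ with explicit rational matrices $W_i(0)$ and
$W_i(1)$. Also $\Omega_S=c^T(\xi\otimes\xi)$ for a rational vector $c$ which
does not depend on $S$. The summation condition restricts each $d_i$ separately
to a set $I_i\subseteq\{0,1\}$. So the sum in \eqref{eq:Delta} equals
\[
(c^{\otimes2p})^T\,\overline W_n\cdots\overline W_1\,e_1^{\otimes4p},\qquad
\overline W_i=\sum_{s\in I_i}W_i(s)^{\otimes4p}.
\]
These matrices have order $(2n+1)^{4p}$ and entries of polynomial bit length.
\end{proof}

Combining Lemmas \ref{lem:rank}--\ref{lem:Delta}, we arrive at the new bound.

\begin{theorem}\label{thm:upper}
Let $M$ be a $B$-Nekrasov matrix of order $n\ge2$, let $p$ be a positive
integer, and put
\[
F_p(M)=\min\Bigl\{U(M),\
\max\bigl\{n^2\tau,\ 4n^4\sqrt{\beta\tau\Delta_p}\bigr\}\Bigr\}.
\]
Then
\begin{equation}\label{eq:main}
\kappa(M)\le F_p(M)\le12n^5\,2^{n/(4p)}\sqrt{\beta}\;\kappa(M).
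\end{equation}
For fixed $p$ and rational $M$, the rational number $F_p(M)^{4p}$ can be
computed in polynomial time.
\end{theorem}

\begin{proof}
The second inequality follows from Lemmas \ref{lem:tau} and \ref{lem:Delta},
because $4\sqrt8<12$. The last assertion follows from Lemma~\ref{lem:Delta} and
the polynomial solvability of linear programs \cite{Sch}.

For the first inequality, fix $S\subseteq N$ and $j\in N$, and let
$x=M_S^{-1}e_j$. By Theorem~\ref{thm:LDL} and Lemma~\ref{lem:rank}(ii), it is
enough to prove that
\begin{equation}\label{eq:goal}
\|x\|\le\max\bigl\{n\tau,\ 4n^3\sqrt{\beta\tau\Delta_p}\bigr\}.
\end{equation}
Put $\sigma=e^Tx$, $g=B_S^{-1}e_j\ge0$ and $a=G^Sr\ge0$. By
Lemma~\ref{lem:rank}(i),
\begin{equation}\label{eq:xg}
x=g-\sigma a,\qquad e^Tg=\sigma(1+e^Ta),\qquad\sigma\ge0 .
\end{equation}
Let the numbers $t_k$ be formed with $T=\tau$.

Suppose first that $\sigma\ge t_k$, either for $k=0$ or for some
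$k\in S\cap K$. Let $y$ solve the corresponding system \eqref{eq:LP}. For
$v\in S\setminus\{k\}$ we have
\[
(By)_v\ge1-t_kr_v\ge(e_j-\sigma r)_v=(Bx)_v ,
\]
and for $v\notin S$ we have $y_v\ge1\ge x_v$. If $k\ne0$, then
Lemma~\ref{lem:neg}, with $f=e_j$ and $t=\sigma$, gives $x_k\le-\tau=y_k$.
Hence $B_{S\setminus\{k\}}(y-x)\ge0$, and so $x\le y\le\tau e$. Since
$e^Tx\ge0$, we conclude that $\|x\|\le n\tau$.

We may therefore assume that
\begin{equation}\label{eq:small}
\sigma<\tau,\qquad\sigma\nu_k\le4\beta\tau\quad(k\in S),\qquad\|x\|>n\tau .
\end{equation}
In particular $\sigma\le\|x\|/2$. By \eqref{eq:xg}, all entries of $g$ and of
$\sigma a$ lie between $0$ and $\sigma(1+e^Ta)$. Thus
$\|x\|\le\sigma+\sigma e^Ta$, and
\begin{equation}\label{eq:a}
\sigma\|a\|\ge\frac{\|x\|}{2n}>0 .
\end{equation}
Since $0\le e^Tx\le\|x\|/2$, the positive entries of $x$ have sum at least
$\|x\|$, and the negative entries have sum at most $-\|x\|/2$. As $a\ge0$, it
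follows that
\begin{equation}\label{eq:dist}
\|x-ta\|\ge\frac{\|x\|}{2n}\qquad\text{for all }t\in\R .
\end{equation}

By Lemma~\ref{lem:test} there is $\psi\in\Phi$ with $A_\psi\subseteq S$ and
$|\psi(\hat a)|\ge n^{-2}\|a\|$. Put $t=\psi(\hat x)/\psi(\hat a)$. By the same
lemma there is $\phi\in\Phi$ with $A_\phi\subseteq S$ and
$|\phi(\hat x-t\hat a)|\ge n^{-2}\|x-ta\|$. From \eqref{eq:Omega},
\eqref{eq:a} and \eqref{eq:dist},
\[
\sigma|\Omega_S(j,\phi,\psi)|
=\sigma|\psi(\hat a)|\,|\phi(\hat x-t\hat a)|\ge\frac{\|x\|^2}{4n^6}.
\]
Let $k$ maximize $\nu_k$ over $S$. Then $S\subseteq N_k$, and $\nu_k>0$ because
$a\ne0$. So $|\Omega_S(j,\phi,\psi)|\le\nu_k\Delta_p$, and \eqref{eq:small}
gives $\|x\|^2\le16n^6\beta\tau\Delta_p$. This proves \eqref{eq:goal}.
\end{proof}

Since $\beta\le U(M)$, we may replace $\beta$ by $U(M)$ in \eqref{eq:main}.
When $U(M)$ is exponentially large, the other factors can then be absorbed in
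the exponent.

\begin{corollary}\label{cor:upper}
For all $\delta,\eps>0$ there is a polynomial-time computable function $F$ with
\[
\kappa(M)\le F(M)\le U(M)^{1/2+\eps}\,\kappa(M)
\]
for every rational $B$-Nekrasov matrix $M$ of order $n\ge2$ with
$U(M)\ge2^{\delta n}$.
\end{corollary}

\begin{proof}
Choose $p\ge1/(2\delta\eps)$. There is $n_0$ such that
$24n^52^{n/(4p)}\le2^{\delta\eps n}$ for $n\ge n_0$. For such $n$, round
$F_p(M)$ up to a power of two. For $n<n_0$, compute $\kappa(M)$ by
Lemma~\ref{lem:rank}(ii).
\end{proof}

\begin{example}\label{ex:1}
Let $\lambda>0$, and let $M$ be upper triangular with $m_{ii}=1+\lambda$ and
$m_{ij}=\lambda$ for $j>i$. Then $r=(\lambda,\dots,\lambda,0)^T$, the matrix
$B$ is lower triangular, and
\[
\beta=\|B^{-1}\|=(1+\lambda)^{n-2}.
\]
Let $M_dx=f$ with $\|f\|\le1$, and put $s_i=\sum_{j\ge i}x_j$. Then
\[
s_i=\frac{f_i+s_{i+1}}{1+\lambda d_i},\qquad
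x_i=\frac{f_i-\lambda d_is_{i+1}}{1+\lambda d_i}.
\]
The first formula gives $|s_{i+1}|\le n-i$, and the second then gives
$\kappa(M)\le n-1$. So the bound of Theorem~\ref{thm:LDL} is too large by a
factor of at least $\beta=U(M)/(n-1)$. A sharper estimate of $\kappa(B)$ cannot
help, because $\kappa(B)=\beta$. In contrast, Theorem~\ref{thm:upper} gives
\[
F_p(M)\le12n^6\,2^{n/(4p)}(1+\lambda)^{(n-2)/2}.
\]
\end{example}

\section{Limits of error bounds for linear complementarity problems of
$B$-Nekrasov matrices}\label{sec:lower}

Zamani and Hlad\'{\i}k \cite{ZH} proved that the condition number
$\max_{\|d\|\le1}\|(A-\diag(d))^{-1}\|$ of an absolute value equation is
NP-hard to compute. That result concerns general matrices and the exact value.
To show that Theorem~\ref{thm:upper} has the best exponent, we need
$B$-Nekrasov matrices and a gap of nearly $U(M)^{1/2}$. Our encoding of
formulas adapts the classical reduction to paths which avoid forbidden pairs
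\cite{GMO}. The mechanism is that the term $re^T$ can cancel one direction of
exponential growth, but not two. We build two growing chains which can be made
independent only if a given formula is satisfiable.

Let $\mathcal F$ be a formula in conjunctive normal form with $m\ge2$ clauses,
each a list of three literals, repetitions being allowed. We assume that for
each of its variables $\chi$ it contains the clause
$(\chi\vee\neg\chi\vee\neg\chi)$. Adding these clauses preserves satisfiability
and at most quadruples $m$. A \emph{selection} picks one of the three positions
in each clause. Two selections \emph{clash} if one of them picks a literal and
the other picks its negation. If $\mathcal F$ is satisfiable, a selection of
true literals does not clash with itself. If $\mathcal F$ is unsatisfiable,
then any two selections clash. Indeed, the first must pick both $\chi$ and
$\neg\chi$ for some $\chi$, and the second picks one of them in the added
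clause.

Fix integers $j,k,\lambda$ with
\[
k\ge3,\qquad1\le j\le k,\qquad\lambda\ge8^k .
\]
A \emph{block} is a directed graph with $m$ layers of three vertices. Layer $i$
is labelled by the literals of clause $i$, and all arcs from each layer to the
next are present. The vertices of the first layer are \emph{entrances}, and
those of the last are \emph{exits}. Thus the paths from an entrance to an exit
are the selections. A \emph{chain} consists of $k$ blocks, with an arc from
every exit of each block to every entrance of each later block. Our graph
consists of
\begin{itemize}
\item a directed path on $jm$ vertices, called the \emph{stem}, a first chain,
and a second chain;
\item an arc from the last vertex of the stem to every entrance of the second
chain;
\item a \emph{cross arc} from every vertex of the first chain to every vertex
of the second chain whose label is the negation of its own.
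\end{itemize}
It has $n=(j+6k)m$ vertices. We number the stem first, then the first chain,
then the second, layer by layer. Let $Z_{vu}=1$ if $u\to v$ is an arc, and
$Z_{vu}=0$ otherwise. Let $r_v=\lambda$ if $v$ is an entrance, and $r_v=0$
otherwise. Define
\begin{equation}\label{eq:hard}
B=I-\lambda Z,\qquad M=B+re^T .
\end{equation}
All entries of $M-I$ belong to $\{0,\lambda,-\lambda\}$.

\begin{lemma}\label{lem:U}
The matrix $M$ in \eqref{eq:hard} is a $B$-Nekrasov matrix, and
\eqref{eq:hard} is its decomposition \eqref{eq:dec}. Moreover,
\[
2^n\le\lambda^{(2k-1)m}\le U(M)\le\lambda^{(2k+2)m}.
\]
\end{lemma}

\begin{proof}
The matrix $B$ is unit lower triangular, and $b_{n,n-1}=0$. So the largest
off-diagonal entry of each row of $B$ is zero, which identifies the
decomposition. All $h_i$ vanish, so $B$ is a Nekrasov matrix and
$\beta=\max_v\eta_v$. Here $\eta_v=(B^{-1}e)_v$ is the sum of
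$\lambda^{\text{length}}$ over the directed paths which end at $v$.

One path runs through all layers of the first chain up to a vertex labelled
$\chi$ in an added clause of the last block. It then crosses to $\neg\chi$ in
the same clause of the first block of the second chain, and runs through all
remaining layers. Its length is $(2k-1)m$. Also $\lambda\ge2^9$ and
$n\le7km$, which gives the first two inequalities.

Every path avoids the stem or the first chain. In either case it lies in a
fixed set of at most $2km$ layers, each vertex of the stem being counted as a
layer. It meets each layer at most once and is determined by its vertices.
Hence $\beta\le2(1+3\lambda)^{2km-1}\le(4\lambda)^{2km}$. Since
$n\le7km\le4^{km}$, we get $U(M)\le(8\lambda)^{2km}\le\lambda^{(2k+2)m}$.
\end{proof}

We next study a single chain. Fix $S\subseteq N$, with indicator vector $d$.
For a vector $g$ on the chain and a number $z$, let $y=y[g,z]$ be the solution
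of the triangular system
\[
y_v=g_v+d_v\Bigl(zr_v+\lambda\sum_{u\to v}y_u\Bigr),
\]
where only arcs inside the chain are used. It is linear in $(g,z)$, with
nonnegative coefficients. Put $z_1=z$, and let $z_{s+1}-z_s$ be the sum of $y$
over the exits of block $s$. An entrance of block $s$ satisfies
$y_v=g_v+\lambda d_vz_s$. So, on this block, $y$ is determined by $z_s$ and by
the restriction of $g$, and
\begin{equation}\label{eq:rec}
z_{s+1}=(1+\gamma_s)z_s+c_s(g).
\end{equation}
Here $\gamma_s$ is $\lambda^m$ times the number of selections of block $s$
which are contained in $S$. The linear form $c_s$ has nonnegative
coefficients, and the coefficient of $g_v$ is at least one if $v$ lies on such
a selection. We call the block \emph{open} if $\gamma_s>0$. Put
\[
\pi_s=\prod_{i\le s}(1+\gamma_i),\qquad
\mu(g)=\sum_{s=1}^k\frac{c_s(g)}{\pi_s},\qquad Q=n(4\lambda)^m .
\]

\begin{lemma}\label{lem:chain}
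We have $1+\gamma_s\le Q$ for all $s$, and
\[
|\mu(g)|\le Q\|g\|,\qquad\|y[0,1]\|\le Q\pi_k,\qquad
\|y[g,-\mu(g)]\|\le Q^2\|g\| .
\]
If no block is open, then $\|y[g,z]\|\le Q|z|+Q^2\|g\|$ for every $z$.
\end{lemma}

\begin{proof}
Clearly $1+\gamma_s\le1+(3\lambda)^m\le Q$. Induction on the layers gives
\begin{equation}\label{eq:block}
|y_v|\le(4\lambda)^m\max\{\|g\|,|z_s|\}\qquad(v\text{ in block }s).
\end{equation}
Applying this to a single block with $z_s=0$, we find
$|c_s(g)|\le3(4\lambda)^m\|g\|$. Hence $\sum_s|c_s(g)|\le Q\|g\|$, and the
estimate for $\mu$ follows.

For $y[0,1]$ we have $z_s=\pi_{s-1}\le\pi_k$. In general \eqref{eq:rec} gives
$z_{k+1}=\pi_k(z+\mu(g))$ and $|z_s|\le|z_{s+1}|+|c_s(g)|$. If $z=-\mu(g)$,
then $z_{k+1}=0$, and so $|z_s|\le Q\|g\|$ for all $s$. If no block is open,
then $|z_s|\le|z|+Q\|g\|$. In each of these three cases \eqref{eq:block} gives
the stated estimate.
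\end{proof}

\begin{lemma}\label{lem:gap}
Let $M$ be the matrix in \eqref{eq:hard}.
\begin{itemize}
\item[\rm(i)] If $\mathcal F$ is satisfiable, then
$\kappa(M)\ge\lambda^{(j+k-1)m}$.
\item[\rm(ii)] If $\mathcal F$ is unsatisfiable, then
$\kappa(M)\le\lambda^{(j+32)m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Superscripts $(1)$ and $(2)$ refer to the two chains.

(i) Let $S$ consist of the stem and, in every block, one and the same selection
of true literals. Let $x=M_S^{-1}e_1$ and $\sigma=e^Tx$, so that
$B_Sx=e_1-\sigma D_Sr$. Then $x$ vanishes outside $S$ and equals
$\lambda^{jm-1}$ at the end of the stem. No cross arc joins two vertices of
$S$. Therefore the restrictions of $x$ to the chains are
\[
-\sigma\,y^{(1)}[0,1]\qquad\text{and}\qquad
(\lambda^{jm-1}-\sigma)\,y^{(2)}[0,1].
\]
Both vectors $y^{(i)}[0,1]$ have norm at least $\lambda^{km}$, and one of the
two coefficients has modulus at least $\lambda^{jm-1}/2$. Hence
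$\|x\|\ge\lambda^{(j+k)m-2}\ge\lambda^{(j+k-1)m}$.

(ii) Fix $S$. Let $M'=B'+r'e^T$ be the principal submatrix of $M$ on the two
chains. It is again a $B$-Nekrasov matrix, of order at most $n-1$. We restrict
$S$ to the chains when it is used with $M'$. We first prove that
\begin{equation}\label{eq:Mprime}
\|(M'_S)^{-1}\|\le Q^{15}.
\end{equation}
Let $f=(f^{(1)},f^{(2)})$ with $\|f\|\le1$. Let $X$ have the entry
$X_{vu}=\lambda d_v$ for each cross arc $u\to v$ and zeros elsewhere, so that
$X\ge0$ and $\|X\|\le n\lambda\le Q$. For any $z\in\R$, the solution of
$B'_Sy=f+zD_Sr'$ has the parts
\[
y'=y^{(1)}[f^{(1)},z],\qquad y''=y^{(2)}[f^{(2)}+Xy',z].
\]
In view of Lemma~\ref{lem:rank}(i), we look for one $z$ for which $z$, $y'$ and
$y''$ are all small. Put
\[
z^*=-\mu^{(1)}(f^{(1)}),\qquad y^*=y^{(1)}[f^{(1)},z^*],\qquad
a=y^{(1)}[0,1]\ge0,\qquad\pi=\pi^{(1)}_k\ge1 .
\]
By Lemma~\ref{lem:chain}, $|z^*|\le Q$, $\|y^*\|\le Q^2$ and $\|a\|\le Q\pi$.
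For $z=z^*+\alpha$ we have $y'=y^*+\alpha a$.

If the second chain has no open block, take $\alpha=0$. Otherwise choose
$\alpha$ so that $z=-\mu^{(2)}(f^{(2)}+Xy')$, that is,
\begin{equation}\label{eq:alpha}
\alpha\bigl(1+\mu^{(2)}(Xa)\bigr)=-z^*-\mu^{(2)}(f^{(2)}+Xy^*).
\end{equation}
The right side has modulus at most $Q+Q(1+Q^3)\le Q^5$. We claim that in this
case
\begin{equation}\label{eq:couple}
1+\mu^{(2)}(Xa)\ge\pi/Q^2 .
\end{equation}
This is clear if $\pi=1$, since $\mu^{(2)}(Xa)\ge0$. If $\pi>1$, let $s$ be the
last open block of the first chain, and let $s'$ be the first open block of the
second chain. Each of them has a selection contained in $S$. These selections
clash, so a cross arc $u\to v$ leads from the former to the latter. Hence
\[
c^{(2)}_{s'}(Xa)\ge(Xa)_v\ge a_u\ge\pi^{(1)}_{s-1}
=\frac{\pi}{1+\gamma^{(1)}_s}\ge\frac\pi Q .
\]
Also $\pi^{(2)}_{s'}=1+\gamma^{(2)}_{s'}\le Q$, and all terms of
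$\mu^{(2)}(Xa)$ are nonnegative. This proves \eqref{eq:couple}.

With either choice of $\alpha$ we have $|\alpha|\le Q^7/\pi$. Consequently
$|z|\le Q^9$, $\|y'\|\le Q^9$ and $\|f^{(2)}+Xy'\|\le Q^{11}$. With either
choice Lemma~\ref{lem:chain} applies to the second chain and gives
$\|y''\|\le Q^{10}+Q^{13}\le Q^{14}$. By Lemma~\ref{lem:rank}(i), applied to
$M'$ with $t=-z$,
\[
\|(M'_S)^{-1}f\|\le nQ^{14}+Q^9\le Q^{15},
\]
which is \eqref{eq:Mprime}.

Finally, let $M_Sx=f$ with $f\in\R^n$ and $\|f\|\le1$. On the stem $x_1=f_1$
and $x_i=f_i+\lambda d_ix_{i-1}$, so $|x_i|\le2\lambda^{jm-1}$ there. The
remaining entries of $x$ solve a system with matrix $M'_S$ whose right side has
norm at most $1+2jm\lambda^{jm}\le Q\lambda^{jm}$. By \eqref{eq:Mprime} and
Lemma~\ref{lem:rank}(ii), $\kappa(M)\le Q^{16}\lambda^{jm}$. Since $7m\le4^m$
and $16k\le\lambda$, we have $Q\le k(16\lambda)^m\le\lambda^{2m}$, and (ii)
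follows.
\end{proof}

Lemmas \ref{lem:U} and \ref{lem:gap} give the following lower bound. In its
last assertion we use the exponential time hypothesis in the form proved
equivalent to it in \cite{IPZ}: satisfiability of formulas with $m$ clauses of
three literals cannot be decided in time $2^{o(m)}$.

\begin{theorem}\label{thm:lower}
Let $0\le\theta\le1/2$ and $0<\eps<1/4$. There is a positive integer $\lambda$
such that it is NP-hard to distinguish between
\[
\kappa(M)\le U(M)^{\theta+\eps}\qquad\text{and}\qquad
\kappa(M)\ge U(M)^{\theta+1/2-\eps}
\]
for $B$-Nekrasov matrices $M$ of order $n$ such that $M-I$ has entries in
$\{0,\lambda,-\lambda\}$, the matrix $B$ in \eqref{eq:dec} is unit lower
triangular, and $U(M)\ge2^n$. Under the exponential time hypothesis, the two
cases cannot be distinguished in time $2^{o(n)}$.
\end{theorem}

\begin{proof}
For each $k\ge3$ choose $j\in\{1,\dots,k\}$ with $|j-2\theta k|\le1$. Fix $k$
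so large that
\[
\frac{j+32}{2k-1}\le\theta+\eps,\qquad
\frac{j+k-1}{2k+2}\ge\theta+\frac12-\eps,
\]
and let $\lambda=8^k$. The matrix \eqref{eq:hard} is obtained from $\mathcal F$
in polynomial time and has order $n\le7km=O(m)$. By Lemmas \ref{lem:U} and
\ref{lem:gap}, it falls in the first case if $\mathcal F$ is unsatisfiable, and
in the second if $\mathcal F$ is satisfiable.
\end{proof}

The exponent $1/2$ cannot be lowered even at the price of an arbitrary
exponential factor and an arbitrary power of $\kappa(M)$.

\begin{corollary}\label{cor:lower}
Assume that $\mathrm{P}\ne\mathrm{NP}$. Let $F$ be a polynomial-time computable
rational-valued function with $F(M)\ge\kappa(M)$ for all integer $B$-Nekrasov
matrices, and let $0<\eps<1/4$. Then each of the following holds for infinitely
many such matrices, all with $U(M)\ge2^n$.
\begin{itemize}
\item[\rm(i)] $\kappa(M)\le U(M)^{\theta+\eps}$ and
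$F(M)\ge U(M)^{\theta+1/2-\eps}$, where $\theta\in[0,1/2]$ is any fixed number.
\item[\rm(ii)] $F(M)>2^{n^c}\,U(M)^{1/2-\eps}\,\kappa(M)^c$, where $c$ is any
fixed positive integer.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $j,k,\lambda$ as in the proof of Theorem~\ref{thm:lower}. For
(ii), take $j=1$, fix $k$ with $2\eps k>33c+2$, and let $\lambda=8^k2^{n^c}$.
In both cases the matrix \eqref{eq:hard} can be written down in polynomial
time, and
\begin{equation}\label{eq:Fbig}
F(M)\ge\lambda^{(j+k-1)m}
\end{equation}
whenever $\mathcal F$ is satisfiable. Inequality \eqref{eq:Fbig} must also hold
for infinitely many matrices which come from unsatisfiable formulas. Otherwise
this inequality, together with a finite table, would decide satisfiability in
polynomial time. With the first choice of parameters these matrices satisfy
(i), by Lemmas \ref{lem:U} and \ref{lem:gap}. With the second choice the same
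lemmas give
\[
2^{n^c}U(M)^{1/2-\eps}\kappa(M)^c
\le\lambda^{m}\,\lambda^{(k+1-2\eps k)m}\,\lambda^{33cm}
<\lambda^{km}\le F(M).\qedhere
\]
\end{proof}

We remark that these limits apply to every error bound of the form
\eqref{eq:CX} whose constant is valid for all $x$ and $q$, because $\kappa(M)$
is the least such constant. Indeed, given $S$ and $f$, choose $R>0$ and $q$ so
that $x^*=RD_Se$ and $Mx^*+q=R(I-D_S)e$. For large $R$, the residual at
$x=x^*+M_S^{-1}f$ equals $f$. The claim now follows from
Lemma~\ref{lem:rank}(ii).

\begin{example}
Take $k=j=1000$ and $\lambda=8^k$ in \eqref{eq:hard}. By Lemmas \ref{lem:U} and
\ref{lem:gap}, $\kappa(M)\ge U(M)^{0.998}$ if $\mathcal F$ is satisfiable, and
$\kappa(M)\le U(M)^{0.517}$ if it is not. Unless $\mathrm{P}=\mathrm{NP}$,
every polynomial-time upper bound $F$ therefore satisfies
\[
F(M)\ge U(M)^{0.998}\qquad\text{although}\qquad\kappa(M)\le U(M)^{0.517}
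\]
for infinitely many $B$-Nekrasov matrices. On these matrices $F$ barely
improves the exponent of the bound of Li, Dai and Li, although that bound is at
least $\kappa(M)^{1.93}$. On the other side of the threshold,
Corollary~\ref{cor:upper} gives a polynomial-time upper bound which is at most
$U(M)^{0.91}$ for all rational $B$-Nekrasov matrices with $U(M)\ge2^n$ and
$\kappa(M)\le U(M)^{0.4}$.
\end{example}

We do not know whether the factor $2^{n/(4p)}$ in Theorem~\ref{thm:upper} can
be replaced by a polynomial in $n$.

\end{document}
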